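# Sharp iteration exponents for full-NT step minimization of a well-conditioned quadratic over a symmetric cone

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how far the $O(r\log(1/\epsilon))$ bound of Kheirfam's infeasible full Nesterov–Todd (NT) step algorithm can be improved when the Hessian has condition number at most a fixed $\kappa>1$ and there are no equality constraints. On the nonnegative orthant, the infimum of the attainable exponents of the rank $r$ is
$$\gamma(\kappa)=\frac{\pi}{2\pi+4\arctan(1/\sqrt\kappa)},$$
which increases from $1/3$ to $1/2$ with $\kappa$. On nonpolyhedral symmetric cones it is $1/2$ for every $\kappa>1$. The lower bounds hold for all polygonal trajectories in a Frobenius-norm neighborhood of the infeasible central path, of any fixed radius. The upper bounds are achieved by the original algorithm with a different update parameter.

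**Keywords** Convex quadratic symmetric cone optimization · Infeasible interior-point method · Lower bound · Condition number · Fractional Sobolev space

**Mathematics Subject Classification (2010)** 90C51 · 90C20 · 46E35

## 1 Introduction

Let $\mathcal K$ be the cone of squares of a Euclidean Jordan algebra $\mathcal J$ of rank $r$. We study the problem
$$\min\ \{\langle c,x\rangle+\tfrac12\langle x,\mathcal Hx\rangle:\ x\in\mathcal K\}\tag{P}$$
together with its dual
$$\max\ \{-\tfrac12\langle x,\mathcal Hx\rangle:\ s-\mathcal Hx=c,\ s\in\mathcal K\}.\tag{D}$$
Throughout, $\mathcal H$ is self-adjoint and positive definite, and its condition number is at most a fixed $\kappa>1$. This is convex quadratic symmetric cone optimization (CQSCO) without equality constraints. We omit them because, in their presence, the conditioning of $\mathcal H$ says little: a tiny multiple of $\langle x,x\rangle$ can be added to any linear objective.

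Building on the methods of Roos [15, 16], Kheirfam [10] gave an infeasible algorithm for CQSCO that takes one full NT step per iteration. Its update parameter is $\theta=1/(53r)$, so its iteration bound is linear in $r$. Feasible methods achieve the order $\sqrt r$ [21]. Gu and Roos [8] disproved a conjecture that would have given this order for the method of [15]. In the experiments of [10] on quadratic problems over the orthant, even $\theta=1/2$ succeeded.

Exponents below $1/2$ are known for special classes. Sonnevend, Stoer and Zhao [17] obtained them for certain linear problems. Vladu [20] obtained $1/3$ for (P) on the orthant when $\mathcal H$ is an M-matrix. For linear optimization, lower bounds with exponent $1/3$ appear in [17] and, for long-step methods, in Todd and Ye [19]. Redundant Klee–Minty cubes [6] come close to $1/2$, using very badly scaled data. None of these results says what a well-conditioned Hessian is worth.

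We answer this question up to arbitrarily small losses in the exponent. On the orthant the answer is $\gamma(\kappa)$; for example, $\gamma(3)=3/8$ and $\gamma(100)\approx0.470$. Thus bounded conditioning always beats $\sqrt r$ by a power of $r$, but it never suffices for the exponent $1/3$. On nonpolyhedral cones it does not beat $\sqrt r$ at all. Consequently, no analysis that sees only $r$ and $\kappa$ is sharp for all symmetric cones.

As in [1], the lower bounds count the segments of a polygonal trajectory, so they do not depend on how directions or step sizes are chosen. They assume a Frobenius-norm neighborhood of fixed radius, which is narrower than the neighborhoods of [1, 19]. They are statements about path following: projected gradient methods solve (P) in a number of iterations per digit that does not depend on $r$.

The proof writes the central path as a fixed point of a smoothed absolute value followed by a linear contraction. The absolute value can enlarge a Sobolev seminorm of order $\alpha\in(1,3/2)$, and we compute the exact factor. If the contraction outweighs this factor, the path is regular and needs few steps. If the factor outweighs the contraction, a wavelet construction produces a path that oscillates at all scales.

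Section 2 collects the tools, and Section 3 describes the algorithm and the trajectories. Lower bounds are proved in Section 4 and upper bounds in Section 5, which ends with the main theorem. Section 6 concludes.

## 2 Preliminaries

The letter $C$ and the symbol $O(\cdot)$ denote constants that may change from line to line. They depend only on $\kappa$ and on the parameters $\alpha,\beta,\gamma$ introduced below.

### 2.1 Symmetric cones

We follow [7]. The identity is $e$, the quadratic representation is $P(\cdot)$, and $\preceq$ is the order defined by $\mathcal K$. The inner product is $\langle x,s\rangle=\operatorname{tr}(x\circ s)$, with Frobenius norm $\|\cdot\|$. The spectral norm is $\|\cdot\|_\infty$. For linear maps, $\|\cdot\|$ is the operator norm.

On $\operatorname{int}\mathcal K$, the Riemannian metric $\langle h,P(x)^{-1}h\rangle$ has the distance function
$$d(x,z)=\|\ln(P(z^{-1/2})x)\|;$$
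see [7, 14]. It is invariant under inversion and under $P(u)$ for $u\in\operatorname{int}\mathcal K$. If $d(x,z)\le D$, then $x\preceq\exp(D)z$. Moreover,
$$d(x+a,z+a)\le d(x,z)\qquad(a\in\mathcal K).\tag{1}$$
Indeed, translation by $a$ shortens curves because $P(x+a)-P(x)$ is positive semidefinite. To see this, scale $x$ to $e$ and use $P(e+a)=I+2L(a)+P(a)$, where $L(a)$ is multiplication by $a$.

### 2.2 Two inequalities on the real line

Let $1<\alpha<3/2$. For real $f$ put $\hat f(\xi)=\int f(t)\exp(-\mathrm i\xi t)\,dt$ and
$$[f]^2=\frac1{2\pi}\int|\xi|^{2\alpha}|\hat f(\xi)|^2d\xi .$$
Let $[f,g]$ be the associated bilinear form, and define
$$\eta=-\sin\pi\alpha\in(0,1),\qquad \Lambda_\alpha=\sqrt{\frac{1+\eta}{1-\eta}}=\tan\frac{(2\alpha-1)\pi}4 .$$
For $f,g\in C_c^\infty(\mathbb R)$ with disjoint supports, [13, Theorem 2] gives
$$[f,g]=\frac{\eta\,\Gamma(2\alpha+1)}{\pi}\iint\frac{f(t)g(u)}{|t-u|^{1+2\alpha}}\,dt\,du.\tag{2}$$

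The map $f\mapsto|f|$ is known to be bounded on the Sobolev space $H^\alpha$ [3], and to increase $[f]$ when $f$ changes sign [13]. We need the best constant, which we have not found in the literature. In the proof, the Hardy inequality on the half-line is classical [9], and its transfer to an interval by inversion follows an idea used in [11].

**Lemma 1** *(a) If $f\in C_c^\infty(\mathbb R)$ and $\{f\ne0\}$ has finitely many components, then $[\,|f|\,]\le\Lambda_\alpha[f]$.*

*(b) For every $\Lambda<\Lambda_\alpha$ there is a sign-changing $\psi$ with $\psi,|\psi|\in C_c^\infty(0,1)$ and $[\,|\psi|\,]>\Lambda[\psi]$.*

*Proof* For $f\in C_c^\infty(0,\infty)$, the Mellin transforms of the cosine and sine transforms of $f$ are
$$\Gamma(z)\cos\frac{\pi z}2\int f(t)t^{-z}dt\qquad\text{and}\qquad\Gamma(z)\sin\frac{\pi z}2\int f(t)t^{-z}dt.$$
This is classical for $0<\operatorname{Re}z<1$ and extends analytically to $\operatorname{Re}z>0$. Take $z=\alpha+\frac12+\mathrm iy$, and put $\phi(y)=\int f(t)t^{-z}dt$ and $f_\pm(t)=f(t)\pm f(-t)$. Plancherel's theorem gives
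$$[f_\pm]^2=\frac1{\pi^2}\int|\Gamma(z)|^2(\cosh\pi y\pm\eta)|\phi(y)|^2dy,\qquad [f]^2=\frac{[f_+]^2+[f_-]^2}4.\tag{3}$$

For (b), let $f(t)=t^{\alpha-1/2}\sigma((\ln t)/T)$ with a nonzero smooth bump function $\sigma\ge0$. Then $|f_-|=f_+$ and $\phi(y)=T\hat\sigma(Ty)$. The weights in (3) grow polynomially, so dominated convergence gives $[f_+]/[f_-]\to\Lambda_\alpha$ as $T\to\infty$. For large $T$, an affine change of variable turns $f_-$ into the required $\psi$.

For (a), the product formula $|\Gamma(a+\mathrm iy)|^2=\Gamma(a)^2\prod_{k\ge0}(1+y^2/(a+k)^2)^{-1}$ shows that
$$|\Gamma(z)|^2\cosh\pi y=\frac{\pi|\Gamma(z)|^2}{|\Gamma(\frac12+\mathrm iy)|^2}\ge\Gamma(\alpha+\tfrac12)^2 .$$
Since $\int|\phi|^2dy=2\pi\int f^2t^{-2\alpha}dt$, we obtain $[f]^2\ge B_\alpha\int f^2t^{-2\alpha}dt$ with $B_\alpha=\Gamma(\alpha+\frac12)^2/\pi$.

Replacing $f$ by $t^{2\alpha-1}f(1/t)$ changes $\phi(y)$ to $\phi(-y)$, and so preserves $[f]$. If $f$ is supported in $(0,1)$, we apply the half-line inequality on $(1,\infty)$ to the transformed function. Changing variables back and rescaling gives
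$$[f]^2\ge B_\alpha\int f^2D^{-2\alpha}dt\quad\text{for }f\in C_c^\infty(a,b),\qquad\frac1{D(t)}=\frac1{t-a}+\frac1{b-t}.\tag{4}$$

Now let $0\le f_j\in C_c^\infty(I_j)$ for finitely many disjoint bounded open intervals $I_j$, and define $D$ on each $I_j$ as in (4). Let $t\in I_j=(a,b)$. For $u$ in any other interval we have $D(u)\le\operatorname{dist}(u,I_j)$. The beta integral therefore yields
$$\sum_{k\ne j}\int_{I_k}\frac{D(u)^{\alpha-1/2}}{|t-u|^{1+2\alpha}}du\le\frac{\pi B_\alpha}{\Gamma(2\alpha+1)}\Big((t-a)^{-\alpha-\frac12}+(b-t)^{-\alpha-\frac12}\Big)\le\frac{\pi B_\alpha}{\Gamma(2\alpha+1)}D(t)^{-\alpha-\frac12}.$$
In (2) we use
$$2f_j(t)f_k(u)\le f_j(t)^2\Big(\frac{D(u)}{D(t)}\Big)^{\alpha-\frac12}+f_k(u)^2\Big(\frac{D(t)}{D(u)}\Big)^{\alpha-\frac12}.$$
Together with (4), this gives $\sum_{j\ne k}[f_j,f_k]\le\eta A$, where $A=\sum_j[f_j]^2$. Every cross term is nonnegative. Hence, for all choices of signs,
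$$\Big[\sum f_j\Big]^2\le(1+\eta)A,\qquad\Big[\sum\pm f_j\Big]^2\ge(1-\eta)A .$$

Finally, let $f$ be as in (a). The restrictions of $|f|$ to the components of $\{f\ne0\}$ have Fourier transforms of order $\xi^{-2}$, so they belong to $H^\alpha$. Shrinking their supports by dilation and then mollifying approximates them in $H^\alpha$ by functions $f_j$ as above. Passing to the limit proves (a). □

The second inequality is of Gagliardo–Nirenberg type. We include the short pointwise proof; compare [12].

**Lemma 2** *For $f\in C_c^\infty(\mathbb R)$ one has $\int|f'|^{2\alpha}dt\le C(\max|f|)^{2\alpha-2}[f]^2$.*

*Proof* Put $E(t)^2=\int|f'(t+u)-f'(t)|^2|u|^{1-2\alpha}du$. By Plancherel's theorem, $\int E^2dt=C[f]^2$. Averaging $f'$ over $[t,t+\ell]$ and applying the Cauchy–Schwarz inequality gives
$$|f'(t)|\le2\max|f|/\ell+\ell^{\alpha-1}E(t).$$
If $f'(t)\ne0$, choose $\ell=4\max|f|/|f'(t)|$. Then $|f'(t)|^\alpha\le C(\max|f|)^{\alpha-1}E(t)$. Now square and integrate. □

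We set
$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\alpha_\kappa=1+\frac2\pi\arctan\frac1{\sqrt\kappa},\qquad\text{so that}\quad\gamma(\kappa)=\frac1{2\alpha_\kappa}.$$
The addition formula for the tangent gives $q\Lambda_{\alpha_\kappa}=1$. Thus $q\Lambda_\alpha<1$ for $\alpha<\alpha_\kappa$, and $q\Lambda_\alpha>1$ for $\alpha>\alpha_\kappa$.

## 3 The infeasible algorithm

### 3.1 The perturbed problems

Let $(x^*,s^*)$ be the unique optimal pair. A start $(x^0,s^0)=(\rho_pe,\rho_de)$ with $\rho_p,\rho_d>0$ is called *admissible* if
$$\|x^*\|_\infty\le\rho_p,\qquad\|s^*\|_\infty\le\rho_d .$$
Every start allowed in [10] is admissible. Put $\mu^0=\rho_p\rho_d$ and $r_d^0=c+\mathcal Hx^0-s^0$. The parameters $\mu$ and $\nu$ are always linked by $\mu=\nu\mu^0$. A pair $x,s\in\operatorname{int}\mathcal K$ is *$\mu$-feasible* if $s=\mathcal Hx+c-\nu r_d^0$. This equation is equivalent to
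$$s-\bar s=\mathcal H(x-\bar x),\qquad\bar x=x^*+\nu(x^0-x^*),\quad\bar s=s^*+\nu(s^0-s^*).\tag{5}$$

Multiplying $\mathcal H,c,s,\rho_d$ and $\mu$ by one positive number does not affect the number of steps needed to reach a given $\nu$. We may therefore assume that the spectrum of $\mathcal H$ lies in $[\kappa^{-1/2},\kappa^{1/2}]$.

### 3.2 The central path

By strong convexity, each $\mu>0$ has a unique $\mu$-feasible pair $(x(\mu),s(\mu))$ with $s(\mu)=\mu x(\mu)^{-1}$. It is real analytic in $\mu$ by the implicit function theorem.

We use the modulus transformation [2] with the smoothing of [4]. Put
$$t=\sqrt\mu,\quad|g|_t=(g^2+4t^2e)^{1/2},\quad M=(I-\mathcal H)(I+\mathcal H)^{-1},\quad h=-(I+M)c .$$
Then $\|M\|\le q$. Conversely, every self-adjoint $M$ with $\|M\|\le q$ and every $h\in\mathcal J$ arise from a problem (P) with condition number at most $\kappa$.

The element $g(t)=x(\mu)-s(\mu)$ satisfies $|g(t)|_t=x(\mu)+s(\mu)$, and feasibility becomes
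$$g=M|g|_t+h+\nu(I+M)r_d^0.\tag{6}$$
For $t=0$ the solution is $x^*-s^*$. The map $g\mapsto|g|_t$ is nonexpansive, because $\langle x-z,x^{-1}-z^{-1}\rangle\le0$ on $\operatorname{int}\mathcal K$; the case $t=0$ follows by continuity. So the right-hand side of (6) is a $q$-contraction. In particular, $g(t)$ lies in every $M$-invariant subalgebra that contains $e$ and $h$.

**Lemma 3** *Let the start be admissible and let $\|\tilde g-M|\tilde g|_t-h\|\le E$. Then*
$$\|g(t)-\tilde g\|\le C\Big(E+\frac{t^2\sqrt r}{\min(\rho_p,\rho_d)}\Big).$$

*Proof* Since $r_d^0=\mathcal H(x^0-x^*)-(s^0-s^*)$, we have $\nu\|r_d^0\|\le t^2\sqrt r\,(\sqrt\kappa/\rho_d+1/\rho_p)$. The claim follows from the contraction property. □

### 3.3 An iteration of the algorithm

Let $(x,s)$ be $\mu$-feasible, and let $w$ be its NT point, so that $x=P(w)s$. Put
$$v=\frac{P(w^{-1/2})x}{\sqrt\mu}=\frac{P(w^{1/2})s}{\sqrt\mu},\qquad\delta=\tfrac12\|v-v^{-1}\| .$$
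Note that $d(x,\mu s^{-1})=2\|\ln v\|\le2\delta$. Given $\theta\in[0,1)$, the algorithm of [10] solves
$$\Delta s-\mathcal H\Delta x=\theta\nu r_d^0,\qquad d_x+d_s=(1-\theta)v^{-1}-v,\tag{7}$$
where $d_x=P(w^{-1/2})\Delta x/\sqrt\mu$ and $d_s=P(w^{1/2})\Delta s/\sqrt\mu$. It then moves to
$$(x^+,s^+,\mu^+)=(x+\Delta x,\ s+\Delta s,\ (1-\theta)\mu).$$
The step is *strictly feasible* if $x^+,s^+\in\operatorname{int}\mathcal K$. We then write $\delta^+$ for the new value of $\delta$.

A *$\beta$-trajectory* is a polygonal line of triples $(x,s,\mu)$ that begins at $(x^0,s^0,\mu^0)$ and all of whose points are $\mu$-feasible with $d(x,\mu s^{-1})\le\beta$. It has *accuracy $\epsilon$* if $\langle x,s\rangle\le\epsilon$ at its last point. Since $\langle x,s\rangle=\mu\|v\|^2$, that point then satisfies
$$\mu\le\exp(\beta)\,\epsilon/r.\tag{8}$$
This notion covers the algorithm with any choice of update parameters.

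**Lemma 4** *A sequence of strictly feasible steps (7), with arbitrary values $\theta\in[0,1)$ and with $\delta\le\tau$ at all iterates, traces a $7\tau$-trajectory.*

*Proof* Feasibility is preserved along segments. For one step put $b=1-\theta$, $X=v+d_x$, $S=v+d_s$ and $T=bX^{-1}$. Then $d(v,e)\le\tau$, $d(S,T)\le2\tau$ and $X+S=v+bv^{-1}$. By (1),
$$d(X+T,(1+b)e)\le d(T,S)+d(v+bv^{-1},(1+b)e)\le3\tau .$$
For $0<\lambda<1$, the scaled point of the segment is $X_\lambda=(1-\lambda)v+\lambda X$, $S_\lambda=(1-\lambda)v+\lambda S$. Its parameter is $m\mu$ with $m=1-\lambda+\lambda b$.

Put $X'=(1-\lambda)e+\lambda X$ and $S'=(1-\lambda)e+\lambda T$. By (1), $d(X_\lambda,X')\le\tau$ and $d(S_\lambda,S')\le3\tau$. The elements $X'$ and $S'$ share a Jordan frame, and
$$X'\circ S'=\big((1-\lambda)^2+\lambda^2b\big)e+\lambda(1-\lambda)(X+T).$$
Replacing $X+T$ by $(1+b)e$ turns the right-hand side into $me$. Hence $d(X',mS'^{-1})\le3\tau$ by (1). The triangle inequality gives $d(X_\lambda,mS_\lambda^{-1})\le7\tau$. □

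**Lemma 5** *(a) If $(x,s)$ is $\mu$-feasible and $\|\ln v\|\le\ell$, then $d(x,x(\mu))$ and $d(s,s(\mu))$ are at most $\ell+(\exp(\ell)-1)\exp(\ell/2)$.*

*(b) If one segment of a $\beta$-trajectory contains points with parameters $\mu$ and $\mu'\le4\mu$, then $x(\mu')\preceq Cx(\mu)$.*

*Proof* (a) In the NT scaling of $(x,s)$, the center has the form $(z,z^{-1})$. Monotonicity of $\mathcal H$ gives $\langle v-z,v-z^{-1}\rangle\ge0$. Therefore
$$\lambda_{\min}(v)\|\ln z\|^2\le\langle v,z+z^{-1}-2e\rangle\le\|v-e\|^2\le(\exp(\ell)-1)^2 .$$
Now use $\lambda_{\min}(v)\ge\exp(-\ell)$ and $d(v,z^{\pm1})\le\|\ln v\|+\|\ln z\|$.

(b) Let $(x'',s'',\mu'')$ be the midpoint of the two points $(x,s,\mu)$ and $(x',s',\mu')$. Since $s''\succeq s/2$,
$$x'\preceq2x''\preceq C\mu''(s'')^{-1}\preceq C\mu s^{-1}\preceq Cx .$$
Part (a) transfers this inequality to the centers. □

## 4 Lower bounds

In Sections 4.1 and 4.2 we fix $\alpha\in(\alpha_\kappa,3/2)$. By Lemma 1(b) we can fix $q_1<q$ and $\psi$ with
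$$[\psi]<q_1[\,|\psi|\,].\tag{9}$$
That repeated absolute values create oscillations is familiar from neural networks [18]. To reach the exact exponent we use dilates and translates of $\psi$, estimated as in the theory of wavelet frames [5].

### 4.1 A family of wavelets

For $b>1$ and an integer $N\ge1$, let $\mathcal L=\{b^j:\ j=0,1,\dots,\ b^j\le N\}$. For $\ell\in\mathcal L$ define $N$-periodic sequences by
$$G_\ell(k)=\ell^{\alpha-1/2}\psi(k/\ell),\qquad U_\ell(k)=\sqrt{G_\ell(k)^2+4}-2\qquad(0\le k<N).$$
Put $\hat G_\ell(\omega)=\sum_{k=0}^{N-1}G_\ell(k)\exp(-\mathrm i\omega k)$, and define $\hat U_\ell$ likewise.

**Lemma 6** *There are constants $b>1$, $R>1$ and $\omega_0\in(0,1)$, independent of $N$, such that*
$$\sum_\ell|\hat G_\ell(\omega)|^2\le C\min(N,1/|\omega|)^{2\alpha+1}\qquad(|\omega|\le\pi),\tag{10}$$
$$\sum_\ell|\hat G_\ell(\omega)|^2\le q_1^2\sum_\ell|\hat U_\ell(\omega)|^2\qquad(R/N\le|\omega|\le\omega_0).\tag{11}$$

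*Proof* Write $\varphi=|\psi|$. The sequences $U_\ell$ and $|G_\ell|$ differ by at most $2$, and they differ in at most $\ell$ places per period. Since $\psi$ and $\varphi$ are smooth, Poisson summation gives, for $|\omega|\le\pi$,
$$\hat G_\ell(\omega)=\ell^{\alpha+1/2}\hat\psi(\ell\omega)+O(1/\ell),\qquad\hat U_\ell(\omega)=\ell^{\alpha+1/2}\hat\varphi(\ell\omega)+O(\ell).\tag{12}$$

For $\xi>0$ put $F_\psi(\xi)=\xi^{2\alpha+1}|\hat\psi(\xi)|^2$. As a function of $\ln\xi$, it has bounded variation and exponentially decaying tails. So the Riemann sums $(\ln b)\sum_{j\in\mathbb Z}F_\psi(b^j\xi)$ tend to $\pi[\psi]^2$ as $b\downarrow1$, uniformly in $\xi$. The same holds for $\varphi$. By (9) we can fix $b$, and then $R$ and $c_0>0$, so that
$$\sum_{j\in\mathbb Z}F_\psi(b^j\xi)+c_0\le q_1^2\sum_{j:\ 1/R\le b^j\xi\le R}F_\varphi(b^j\xi)\le C\qquad\text{for all }\xi>0.\tag{13}$$
Now (10) follows from (12), (13) and $\sum_\ell\ell^{2\alpha+1}\le CN^{2\alpha+1}$.

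For (11), take $\xi=|\omega|\in[R/N,1/R]$. The middle sum in (13) has a bounded number of terms, and the corresponding $\ell=b^j$ all lie in $\mathcal L$. Multiply (12) by $\xi^{\alpha+1/2}$. The errors for $\hat G_\ell$, taken over all $\ell\in\mathcal L$, then have Euclidean norm $O(\xi^{\alpha+1/2})$. The errors for $\hat U_\ell$, taken over the terms of the middle sum, have norm $O(\xi^{\alpha-1/2})$. For a sufficiently small $\omega_0\le1/R$, the margin $c_0$ absorbs both. □

### 4.2 A hard instance on every cone

Let $N=\lfloor(c_1\sqrt r)^{1/\alpha}\rfloor$, where $c_1\in(0,1)$ is a small constant chosen below. Put $t_k=1+k/N$ for $0\le k<N$. We identify $\mathbb R^r$ with the span of a Jordan frame of $\mathcal J$.

**Lemma 7** *For all large $r$ there is a problem (P) with $\|c\|,\|x^*\|,\|s^*\|\le C\sqrt r$ and the following properties. Every admissible start has $\rho_p,\rho_d\ge\sqrt r$, and its path $g(t)$ lies in $\mathbb R^r$. Moreover, there are coordinates indexed by $(\ell,j)\in\mathcal L\times\{0,\dots,N-1\}$ such that, for every admissible start and all $k$,*
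$$|g_{\ell,j}(t_k)-t_kG_\ell(k-j)|\le C.\tag{14}$$

*Proof* *Step 1: the middle frequencies reproduce themselves.* Consider the vectors
$$z(k)=\big(G_\ell(k-j)\big)_{\ell,j},\qquad u(k)=\big(U_\ell(k-j)+2\big)_{\ell,j}.$$
Then $|t_kz(k)|_{t_k}=t_ku(k)$. Fourier inversion over $\omega\in\frac{2\pi}N\mathbb Z\cap(-\pi,\pi]$ gives
$$z(k)=\sum_\omega\exp(\mathrm i\omega k)z_\omega,\qquad z_\omega=\big(N^{-1}\hat G_\ell(\omega)\exp(-\mathrm i\omega j)\big)_{\ell,j}.$$
The $z_\omega$ are mutually orthogonal, with $\|z_\omega\|^2=N^{-1}\sum_\ell|\hat G_\ell(\omega)|^2$. There is a corresponding orthogonal expansion of $u(k)$, in which the added constant affects only $u_0$.

Let $M_1$ map $u_\omega$ to $z_\omega$ for $R/N\le|\omega|\le\omega_0$, and let it vanish on the orthogonal complement of these $u_\omega$. It is a real matrix by conjugate symmetry, and $\|M_1\|\le q_1$ by (11). By (10), the frequencies $|\omega|>\omega_0$ contribute a vector of norm at most $C$ to $z(k)$. Hence
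$$t_kz(k)=M_1|t_kz(k)|_{t_k}+Z(t_k)+O(1),\qquad Z(t)=t\sum_{|\omega|<R/N}\exp(\mathrm i\omega Nt)z_\omega.\tag{15}$$
Here and below, $O(1)$ refers to the Euclidean norm. The sum defining $Z$ is real and has a bounded number of terms. By (10), $Z$, $Z'$ and $Z''$ have norm at most $CN^\alpha\le Cc_1\sqrt r$ on $[1,2]$, with $C$ independent of $c_1$.

*Step 2: supplying the low frequencies.* Put $n_1=\lfloor r/4\rfloor$, $n_2=\lceil r^{1/4}\rceil$ and $\xi_i=1+i/(n_2+1)$. Piecewise linear interpolation of $Z$ at $\xi_0,\dots,\xi_{n_2+1}$ has error at most $C\sqrt r/n_2^2\le C$. So on $[1,2]$,
$$Z(t)=Z_0+tZ_1+\sum_{i=1}^{n_2}|t-\xi_i|\,Y_i+O(1).\tag{16}$$
Here $Y_i$ is half the jump of the slope at $\xi_i$. Thus $\|Y_i\|\le Cc_1\sqrt r/n_2$ and $\|Z_0\|,\|Z_1\|\le Cc_1\sqrt r$.

Let $K=(q-q_1)\sqrt{n_1/n_2}$, let $Y$ be the matrix with columns $Y_i$, and let $\xi=(\xi_1,\dots,\xi_{n_2})^T$. Using blocks of sizes $n_1$, $n_2$, $N|\mathcal L|$ and $1$, define
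$$\tilde g_k=\begin{pmatrix}0\\K(t_k\mathbf 1-\xi)\\t_kz(k)\\\sqrt r\end{pmatrix},\quad
M_0=\begin{pmatrix}0&0&0&0\\\frac K{2n_1}\mathbf 1\mathbf 1^T&0&0&0\\\frac1{2n_1}Z_1\mathbf 1^T&\frac1KY&M_1&0\\0&0&0&0\end{pmatrix},\quad
h_0=\begin{pmatrix}0\\-K\xi\\Z_0\\\sqrt r\end{pmatrix}.$$
The $(2,1)$ block has norm $(q-q_1)/2$. The $(3,1)$ and $(3,2)$ blocks have norm at most $Cc_1$. We fix $c_1$ so small that $\|M_0\|\le q$. Note also that $\|h_0\|\le C\sqrt r$.

The first block of $|\tilde g_k|_{t_k}$ is $2t_k\mathbf 1$. The $i$th entry of its second block differs from $K|t_k-\xi_i|$ by at most $C/(1+K|t_k-\xi_i|)$. Since $K\ge n_2+1$ for large $r$, these differences form a vector of norm $O(1)$. Therefore (15) and (16) give
$$\tilde g_k=M_0|\tilde g_k|_{t_k}+h_0+O(1).\tag{17}$$

*Step 3: making the matrix symmetric.* The order $n$ of $M_0$ is at most $r/2$ for large $r$, because $N|\mathcal L|=O(\sqrt r\ln r)$. On $\mathbb R^r=\mathbb R^n\times\mathbb R^n\times\mathbb R^{r-2n}$, put $h=(h_0,-h_0,0)$ and
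$$M(a,a,0)=(M_0a,-M_0a,0),\qquad M(a,-a,0)=(M_0^Ta,M_0^Ta,0).$$
Let $M$ vanish on the orthogonal complement of $\mathbb R^n\times\mathbb R^n$ in $\mathcal J$. Then $M$ is self-adjoint with $\|M\|\le q$, so $(M,h)$ defines a problem (P).

Both $\|c\|$ and $\|x^*-s^*\|$ are at most $\|h\|/(1-q)\le C\sqrt r$. Since $x^*$ and $s^*$ are orthogonal, this bounds each of them. By (6), two coordinates of $x^*-s^*$ equal $\sqrt r$ and $-\sqrt r$. So admissibility forces $\rho_p,\rho_d\ge\sqrt r$.

The function $|\cdot|_t$ is even. Hence (17) shows that $(\tilde g_k,-\tilde g_k,0)$ satisfies the hypothesis of Lemma 3 at $t=t_k$ with $E\le C$. This proves (14). □

**Theorem 1** *Let $\kappa>1$, $0<\gamma<\gamma(\kappa)$ and $\beta>0$. On every symmetric cone of sufficiently large rank $r$ there is a problem (P), with condition number at most $\kappa$ and $\|c\|,\|x^*\|,\|s^*\|\le C\sqrt r$, with the following property. From every admissible start, every $\beta$-trajectory of accuracy $1$ has at least $r^\gamma/C$ segments.*

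*Proof* Choose $\alpha\in(\alpha_\kappa,3/2)$ with $1/(2\alpha)\ge\gamma$, and take the problem of Lemma 7. We have $\max_kG_\ell(k)\to\infty$ as $\ell\to\infty$. So for any constant $A$ there are constants $\ell$ and $k_0<\ell$ with $G_\ell(k_0)\ge A$, and $\ell\in\mathcal L$ for large $r$. Also $G_\ell(0)=0$.

Since $x=(g+|g|_t)/2$, (14) gives
$$x_{\ell,j}(t_j^2)\le C,\qquad x_{\ell,j}(t_{j+k_0}^2)\ge A-C\qquad(0\le j<N-k_0).$$
For $A$ large enough, Lemma 5(b) shows that no segment contains both parameters $t_j^2$ and $t_{j+k_0}^2$. The parameters on a segment form an interval, so each segment meets at most $k_0$ of the $N$ values $t_k^2\in[1,4]$.

The trajectory starts at $\mu^0\ge r\ge4$. By (8), it ends at $\mu\le1$ when $r$ is large. It therefore has at least $N/k_0\ge r^\gamma/C$ segments. □

### 4.3 Nonpolyhedral cones

On these cones, a rank-two perturbation of the identity operator can make a Jordan frame rotate along the path.

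**Theorem 2** *Let $\kappa>1$ and $\beta>0$. On every nonpolyhedral symmetric cone of sufficiently large rank $r$ there is a problem (P), with condition number at most $\kappa$, with the following property. From every admissible start and for every $0<\epsilon\le\exp(-2\beta)$, every $\beta$-trajectory of accuracy $\epsilon$ has at least $C^{-1}\sqrt r\ln(1/\epsilon)$ segments.*

*Proof* Some off-diagonal Peirce space is nonzero. So there are a Jordan frame $e_1,\dots,e_r$ and an element $u$ in the Peirce space of $e_1,e_2$ with $u^2=e_1+e_2$ [7, Chapter IV]. These elements span a subalgebra isomorphic to the direct sum of the real symmetric $2\times2$ matrices and $\mathbb R^{r-2}$. Put $f=e_3+\dots+e_r$ and
$$Ma=\frac{q\,(\langle f,a\rangle u+\langle u,a\rangle f)}{\sqrt{2(r-2)}},\qquad h=e_1-e_2,\qquad V=q\sqrt{2(r-2)}.$$
Then $M$ is self-adjoint, $\|M\|=q$, and $g(t)$ lies in the subalgebra.

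Let $\tilde g=e_1-e_2+Vtu$. The element $|\tilde g|_t$ is a multiple of $e_1+e_2$ plus $2tf$, so $\tilde g=M|\tilde g|_t+h$. Taking $t=0$ gives $x^*=e_1$ and $s^*=e_2$, whence $\rho_p,\rho_d\ge1$. By Lemma 3, $\|g(t)-\tilde g\|\le Ct$ for $t\le r^{-1/2}$.

Let $G(t),X(t),S(t)$ be the $2\times2$ components of $g(t),x(t^2),s(t^2)$. For large $r$ and $t\le r^{-1/2}$, the matrix $G(t)$ has one eigenvalue at least $1/2$ and one at most $-1/2$. The eigenvector of the first has angle
$$\vartheta(t)=\tfrac12\arctan(Vt)+O(t).$$
The matrices $X(t)$ and $S(t)$ dominate the positive and the negative part of $G(t)$, respectively.

Suppose that one segment contains the parameters $t^2$ and $t'^2$, where $t'\le t\le r^{-1/2}$. By Lemma 5(b),
$$\tfrac14\sin^2(\vartheta(t)-\vartheta(t'))\le\langle X(t'),S(t)\rangle\le C\langle X(t),S(t)\rangle=2Ct^2 .$$
Since $Vt\le\sqrt2$, this implies $V(t-t')\le Ct$. For large $r$ we obtain $\ln(t/t')\le C/\sqrt r$.

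By (8), the trajectory covers all $t$ between $r^{-1/2}$ and $r^{-1/2}(\exp(\beta)\epsilon)^{1/2}$. The logarithmic length of this range is at least $\frac14\ln(1/\epsilon)$, and the result follows. □

## 5 Analysis of the algorithm

We now show that the algorithm of [10], with its threshold $\tau=1/16$, matches both lower bounds. The start is any admissible one, and we write
$$L_\epsilon=\ln\Big(2+\frac{\max\{r\mu^0,\|r_d^0\|\}}\epsilon\Big).$$
As long as $\delta\le1/16$, the gap $\langle x,s\rangle$ is at most $2\nu r\mu^0$, and the residual has norm $\nu\|r_d^0\|$. Both are therefore at most $\epsilon$ after $O(L_\epsilon)$ reductions of $\nu$ by a factor $4$. We call such an iterate an *$\epsilon$-solution*.

### 5.1 Upper bound for the length of the central path

In Sections 5.1 and 5.2, $\mathcal K=\mathbb R^r_+$ and $\alpha\in(1,\alpha_\kappa)$, and vector operations are componentwise.

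Assume first that $\mu^0\ge4$, and regard the centers $x,s$ as functions of $t\in J=[\frac12,3]$. With $\bar x,\bar s$ from (5), put
$$y=(x-\bar x)-(s-\bar s),\qquad m_i=1+\max_J|y_i| .$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ that is positive exactly on the interior of $J$ and equals $1$ on $[1,2]$. Write $[f]_\chi=[\chi f]$. A function that is analytic near $J$ either vanishes identically or has finitely many zeros in $J$. So Lemma 1(a) gives
$$[\,|f|\,]_\chi\le\Lambda_\alpha[f]_\chi\qquad\text{for $f$ analytic near $J$}.\tag{18}$$

**Lemma 8** *One has $\sum_i\big(m_i^2+[y_i]_\chi^2\big)\le Cr$.*

*Proof* Call a function $p(t)=A+Bt^2$ *tame* if $A,B\ge0$. For a tame $p$, the quantities $p,p',p''$ on $J$ and $[p]_\chi$ are all at most $C\min_Jp$. Every $\bar x_i$ and $\bar s_i$ is tame. Since $x_i^*s_i^*=0$ and $\nu\le9/4$, we have $\bar x_i\bar s_i\le\max(1,\nu)\mu\le C$. Thus, for each $i$, one of $\bar x_i,\bar s_i$ is at most $C$ on all of $J$.

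Put $a=x-\bar x$, $b=s-\bar s=\mathcal Ha$ and $z=a+b$, so that $y=Mz$. From $\langle a,b\rangle\le\langle x,s\rangle+\langle\bar x,\bar s\rangle\le Cr$ we get $\|a\|,\|b\|\le C\sqrt r$. Differentiating $x_is_i=t^2$ gives
$$(x_i+s_i)z_i'=(x_i-s_i)y_i'+2(2t-s_i\bar x_i'-x_i\bar s_i').$$
Because $a_i\le x_i$ and $b_i\le s_i$,
$$s_i\bar x_i+x_i\bar s_i=t^2+\bar x_i\bar s_i-a_ib_i\le C+(x_i+s_i)(|a_i|+|b_i|).$$
Using tameness and $x_i+s_i\ge2t\ge1$, we find $|z_i'|\le|y_i'|+C(1+|a_i|+|b_i|)$. Hence $\|y'\|\le q\|z'\|\le q\|y'\|+C\sqrt r$, and
$$\sum_im_i^2\le C\int_J(r+\|y\|^2+\|y'\|^2)\,dt\le Cr .$$

Next, for analytic $f$ and tame $p$,
$$[\,|f-p|-p\,]_\chi\le\Lambda_\alpha[f]_\chi+C\max_J|f|.\tag{19}$$
Indeed, if $f\le p$ on $J$, the function on the left is $-f$. Otherwise $\min_Jp\le\max_J|f|$, and (19) follows from (18).

Consider the probability measure $dW=\frac12(1+\lambda^2)^{-3/2}d\lambda$ on $\mathbb R$. It satisfies
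$$\int|\lambda|\,dW=1,\qquad\sqrt{g^2+4t^2}=\int|g-2\lambda t|\,dW .$$
To check the second identity, note that both sides are even in $g$, agree at $g=0$, and have the same second derivative. Suppose that $\bar x_i\le C$ on $J$. Then
$$z_i=-\bar x_i+\int\big(|y_i+\bar x_i-2\lambda t-\bar s_i|-\bar s_i\big)\,dW .$$
So (19) and Minkowski's inequality give $[z_i]_\chi\le\Lambda_\alpha[y_i]_\chi+Cm_i$. The case $\bar s_i\le C$ is symmetric.

The number $Q=(\sum_i[y_i]_\chi^2)^{1/2}$ is finite. Since $y=Mz$ with a constant matrix $M$,
$$Q\le q\Big(\sum_i[z_i]_\chi^2\Big)^{1/2}\le q\Lambda_\alpha Q+C\sqrt r .$$
As $q\Lambda_\alpha<1$, the lemma follows. □

The *length* of an arc of the central path is the integral of $\|(\ln x)'\|_4+\|(\ln s)'\|_4$ over that arc.

**Lemma 9** *For $0<\mu_1\le\mu^0$, the arc $\mu_1/4\le\mu\le\mu_1$ has length at most $Cr^{1/(2\alpha)}\ln(r+1)$.*

*Proof* Scaling $x,s,c,\rho_p,\rho_d$ by a common factor, we may assume $\mu_1=4$. The arc is then $1\le t\le2$, and Lemma 8 applies. The functions $\ln x_i$ and $\ln s_i$ are $\ln t\pm\operatorname{arsinh}(g_i/(2t))$. On $[1,2]$, their derivatives are at most $2+p_i$ in absolute value, where
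$$p_i=\frac{|g_i'|}{\sqrt{g_i^2+4}}=|(\Phi(g_i))'|,\qquad\Phi(\lambda)=\operatorname{arsinh}(\lambda/2).$$
We claim that
$$\int_1^2p_i^{2\alpha}dt\le C\ln^{2\alpha}(r+1)\,\big(m_i^2+[y_i]_\chi^2\big).\tag{20}$$

Write $g_i=y_i+k_i$ with $k_i=\bar x_i-\bar s_i$. One of the two tame terms of $k_i$ is bounded. Hence $k_i$ and its first two derivatives are bounded on $J$ by $C(1+\min_J|k_i|)$.

If $\min_J|k_i|\ge2m_i$, then $|g_i|\ge|k_i|/2\ge m_i$, so $p_i\le C+|y_i'|/m_i$. In this case (20) follows from Lemma 2 applied to $\chi y_i$.

Otherwise $[g_i]_\chi\le[y_i]_\chi+Cm_i$, and $|g_i|\le T$ on $J$ with $T=C\sqrt r$. For $|g|\le T$,
$$\Phi(g)=\Phi'(T)g+\frac12\int_{-T}^T|g-\lambda|\,\Phi''(\lambda)\,d\lambda .$$
Since $|\Phi''(\lambda)|\le C/(1+\lambda^2)$, (18) gives $[\Phi(g_i)]_\chi\le C[g_i]_\chi+C\ln(r+1)$. Also $|\Phi(g_i)|\le C\ln(r+1)$ on $J$. Now (20) follows from Lemma 2 applied to $\chi\Phi(g_i)$.

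Since $2\alpha<4$, Hölder's inequality, (20) and Lemma 8 give
$$\int_1^2\|p\|_4\,dt\le\Big(\sum_i\int_1^2p_i^{2\alpha}dt\Big)^{1/(2\alpha)}\le Cr^{1/(2\alpha)}\ln(r+1).$$
The constant terms add only $4r^{1/4}$ to the length. □

### 5.2 Values for $\theta$ on the orthant

**Lemma 10** *Let $(x,s)$ be $\mu$-feasible with $\delta\le1/16$. If the arc between $\mu^+$ and $\mu$ has length at most $0.01$, then the step (7) is strictly feasible and $\delta^+<1/24$.*

*Proof* Write $x(\mu^+)=x(e+a)$ and $s(\mu^+)=s(e+b)$. For $\ell=1/16$, the bound in Lemma 5(a) is less than $0.13$. Hence $\|\ln(e+a)\|_4$ and $\|\ln(e+b)\|_4$ are at most $0.14$, and $\|a\|_4,\|b\|_4\le0.151$.

Write $x^+=x(\mu^+)+x\tilde a$ and $s^+=s(\mu^+)+s\tilde b$. The second equation of (7) reads $s\Delta x+x\Delta s=\mu^+e-xs$, which gives $\tilde a+\tilde b=ab$. Monotonicity of $\mathcal H$ gives $\langle v\tilde a,v\tilde b\rangle\ge0$. Therefore
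$$\|\tilde a\|,\|\tilde b\|\le\exp(1/8)\cdot0.151^2<0.026 .$$
It follows that $x^+/x(\mu^+)$ and $s^+/s(\mu^+)$ are within $0.026\exp(0.14)<0.03$ of $e$ in norm. Their product is $(v^+)^2$. So the step is strictly feasible, and $\delta^+\le0.061/(2\cdot0.97)<1/24$. □

We use the following rule.

> **Adaptive update.** Take $\theta=1/2$ if that step is strictly feasible with $\delta^+\le1/16$. Otherwise take any $\theta\in(0,1/2)$ whose step is strictly feasible with $1/24\le\delta^+\le1/16$.

Such a $\theta$ exists by continuity. Indeed, Lemma 10 gives $\delta^+<1/24$ at $\theta=0$, and $\delta^+\to\infty$ as the new point approaches the boundary. The solution of (7) is affine in $\theta$, so one factorization and a one-dimensional search suffice. No centering steps are used.

**Theorem 3** *Let $\mathcal K=\mathbb R_+^r$ and $\gamma>\gamma(\kappa)$. For every problem (P) with condition number at most $\kappa$ and every admissible start, the algorithm with the adaptive update finds an $\epsilon$-solution in at most $Cr^\gamma L_\epsilon$ iterations.*

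*Proof* Choose $\alpha\in(1,\alpha_\kappa)$ with $1/(2\alpha)<\gamma$. Consider the steps that start in $(\mu_1/4,\mu_1]$, where $\mu_1\le\mu^0$. At most one leaves this interval, and at most two have $\theta=1/2$. By Lemma 10, each of the others passes over an arc of length greater than $0.01$. By Lemma 9 there are at most $Cr^\gamma$ of them. Summing over $O(L_\epsilon)$ such intervals proves the theorem. □

### 5.3 A value for $\theta$ on an arbitrary cone

Put $\bar\omega=\frac12(\|d_x\|^2+\|d_s\|^2)$. We use [10, Corollary 1 and Lemma 8]: if $\bar\omega<1-\theta$, then the step is strictly feasible and
$$\delta^+\le\frac{\bar\omega}{2\sqrt{(1-\theta)(1-\theta-\bar\omega)}}.\tag{21}$$

**Theorem 4** *Let $\mathcal K$ be any symmetric cone. For every problem (P) with condition number at most $\kappa$ and every admissible start, the algorithm with $\theta=1/(40\sqrt{\kappa r})$ maintains $\delta\le1/16$. It finds an $\epsilon$-solution in at most $C\sqrt r\,L_\epsilon$ iterations.*

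*Proof* Let $(x,s)$ be $\mu$-feasible with $\delta\le1/16$ and $\nu\le1$. Put $b=\exp(1/8)$, so that $s\preceq b\mu x^{-1}$. Let $z$ be the positive part of $x-b\rho_pe$. Since $\bar s\succeq\nu\rho_de$,
$$\langle z,s\rangle\le b\mu\langle z,x^{-1}\rangle\le\nu\rho_d\operatorname{tr}z\le\langle z,\bar s\rangle .$$
By (5), this says $\langle z,\mathcal H(z+k)\rangle\le0$, where $k=(x-z)-\bar x$. Hence $\|z\|\le\sqrt\kappa\|k\|$. Both $x-z$ and $\bar x$ lie between $0$ and $b\rho_pe$, so $\|k\|\le b\rho_p\sqrt r$. We conclude that $\|x\|\le2b\rho_p\sqrt{\kappa r}$. The same argument with $\mathcal H^{-1}$ gives $\|s\|\le2b\rho_d\sqrt{\kappa r}$.

Define
$$a_x=\frac{\theta\nu}{\sqrt\mu}P(w^{-1/2})(x^0-x^*),\qquad a_s=\frac{\theta\nu}{\sqrt\mu}P(w^{1/2})(s^0-s^*).$$
Then $0\preceq a_x\preceq\theta\sqrt\mu\,w^{-1}/\rho_d\preceq\theta\sqrt b\,s/\rho_d$. Thus $\|a_x\|\le2b^{3/2}/40<1/16$, and likewise $\|a_s\|<1/16$.

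The first equation of (7) can be written as
$$\Delta s+\theta\nu(s^0-s^*)=\mathcal H\big(\Delta x+\theta\nu(x^0-x^*)\big),$$
so $\langle d_x+a_x,d_s+a_s\rangle\ge0$. The second gives $\|d_x+d_s\|\le\frac18+\theta\sqrt{br}<0.152$. Consequently,
$$\sqrt{2\bar\omega}\le\|d_x+d_s+a_x+a_s\|+\sqrt{\|a_x\|^2+\|a_s\|^2}<\tfrac38 .$$
Now (21) yields $\delta^+<0.04$, and the theorem follows by induction. □

### 5.4 The optimal exponent

Fix $\kappa>1$ and a family of symmetric cones of unbounded rank. Call $\gamma$ *attainable* if there are constants $\beta$ and $C$ with the following property. For every cone of the family, every problem (P) with condition number at most $\kappa$, every admissible start and every $\epsilon>0$, some $\beta$-trajectory of accuracy $\epsilon$ has at most $Cr^\gamma L_\epsilon$ segments. Our main result now follows.

**Theorem 5** *For the nonnegative orthants, the infimum of the attainable exponents is*
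$$\gamma(\kappa)=\frac{\pi}{2\pi+4\arctan(1/\sqrt\kappa)}.$$
*For every family of nonpolyhedral symmetric cones of unbounded rank, the least attainable exponent is $1/2$. Both statements remain true if only strictly feasible full NT steps (7) with $\delta\le1/16$ are allowed.*

*Proof* The upper bounds are Theorems 3 and 4, combined with Lemma 4.

For the orthants, take $\epsilon=1$ and the smallest admissible start for the problem of Theorem 1. Then $L_1=O(\ln r)$, so no exponent below $\gamma(\kappa)$ is attainable.

For nonpolyhedral cones, fix the problem of Theorem 2 and an admissible start, and let $\epsilon\to0$. Then $L_\epsilon/\ln(1/\epsilon)\to1$, so no exponent below $1/2$ is attainable. □

## 6 Conclusions

For CQSCO with a Hessian of condition number at most $\kappa>1$ and no equality constraints, the exponent $1$ in the iteration bound of [10] can be lowered by changing only $\theta$. It can be lowered to $1/2$ on nonpolyhedral cones and to any number above $\gamma(\kappa)$ on the orthant. No method that moves along straight segments in a Frobenius-norm neighborhood of fixed radius can go below these values.

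We have not decided whether $\gamma(\kappa)$ itself is attainable. It also remains open whether the lower bound on the orthant extends to wide neighborhoods or to curved steps.

## References

1. Allamigeon, X., Benchimol, P., Gaubert, S., Joswig, M.: Log-barrier interior point methods are not strongly polynomial. SIAM J. Appl. Algebra Geom. **2**, 140–178 (2018)
2. van Bokhoven, W.M.G.: Piecewise-Linear Modelling and Analysis. PhD thesis, Eindhoven (1981)
3. Bourdaud, G., Meyer, Y.: Fonctions qui opèrent sur les espaces de Sobolev. J. Funct. Anal. **97**, 351–360 (1991)
4. Chen, B., Harker, P.T.: A non-interior-point continuation method for linear complementarity problems. SIAM J. Matrix Anal. Appl. **14**, 1168–1190 (1993)
5. Daubechies, I.: Ten Lectures on Wavelets. SIAM, Philadelphia (1992)
6. Deza, A., Nematollahi, E., Terlaky, T.: How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. Math. Program. **113**, 1–14 (2008)
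7. Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Oxford University Press, New York (1994)
8. Gu, G., Roos, C.: Counterexample to a conjecture on an infeasible interior-point method. SIAM J. Optim. **20**, 1862–1867 (2010)
9. Hardy, G.H., Littlewood, J.E., Pólya, G.: Inequalities, 2nd edn. Cambridge University Press, Cambridge (1952)
10. Kheirfam, B.: An infeasible full-NT step interior point algorithm for CQSCO. Numer. Algorithms **74**, 93–109 (2017)
11. Loss, M., Sloane, C.: Hardy inequalities for fractional integrals on general domains. J. Funct. Anal. **259**, 1369–1379 (2010)
12. Maz'ya, V., Shaposhnikova, T.: On the Brezis and Mironescu conjecture concerning a Gagliardo–Nirenberg inequality for fractional Sobolev norms. J. Math. Pures Appl. **81**, 877–884 (2002)
13. Musina, R., Nazarov, A.I.: A note on truncations in fractional Sobolev spaces. arXiv:1701.04425 (2017)
14. Nesterov, Y.E., Todd, M.J.: On the Riemannian geometry defined by self-concordant barriers and interior-point methods. Found. Comput. Math. **2**, 333–361 (2002)
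15. Roos, C.: A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization. SIAM J. Optim. **16**, 1110–1136 (2006)
16. Roos, C.: An improved and simplified full-Newton step $O(n)$ infeasible interior-point method for linear optimization. SIAM J. Optim. **25**, 102–114 (2015)
17. Sonnevend, G., Stoer, J., Zhao, G.: On the complexity of following the central path of linear programs by linear extrapolation II. Math. Program. **52**, 527–553 (1991)
18. Telgarsky, M.: Benefits of depth in neural networks. In: Conference on Learning Theory, pp. 1517–1539 (2016)
19. Todd, M.J., Ye, Y.: A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. Ann. Oper. Res. **62**, 233–252 (1996)
20. Vladu, A.: Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices. arXiv:2504.20619 (2025)
21. Wang, G.Q., Yu, C.J., Teo, K.L.: A new full Nesterov–Todd step feasible interior-point method for convex quadratic symmetric cone optimization. Appl. Math. Comput. **221**, 329–343 (2013)
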